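\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\setcitestyle{round}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\md}{\mathrm{mid}}

\begin{document}

\title{The Price of Strategyproofness for Very Justified Envy\\ in One-to-One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{hamdan} shows that a Pareto efficient matching of $n$ agents may have to violate a priority by $n-2$ ranks. This paper determines how far that bound can be lowered once priorities are given, in one-to-one markets where agents may find objects unacceptable. Let $\kappa$ be the smallest bound on violations that is compatible with efficiency at every preference profile. A polynomial-time mechanism attains $\kappa$, and a strategyproof one guarantees $2\kappa$. For every value $\kappa\ge2$, there are priorities at which no strategyproof efficient mechanism, even a random one, guarantees less than $2\kappa$. Top Trading Cycles can require $4\kappa-1$, and Efficiency Adjusted Deferred Acceptance can require $n-2$ when $\kappa=1$. Approximating $\kappa$ within any constant factor below two is NP-hard.
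\end{abstract}

\newpage
\section{Introduction}

A planner who allocates school seats or apartments efficiently must sometimes give an object to one agent although another agent with higher priority wants it. \citet{hamdan} proposes to measure such a violation by the distance between the two agents in the object's ranking, and calls envy \emph{very justified} when this distance exceeds a threshold $k$. His first result is that, with $n$ agents, efficiency can always be reconciled with the absence of very justified envy if and only if $k\ge n-2$.

That result takes the worst case over both preferences and priorities. A planner, however, usually knows the priorities before any preferences are submitted. She would like to know the smallest threshold she can promise in her own market, which mechanism keeps the promise, and how much more she must tolerate if agents are to report truthfully.

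This paper answers these questions for one-to-one markets in which agents may declare objects unacceptable. For a priority profile $\succ$, let $\kappa(\succ)$ be the smallest threshold at which every preference profile has an efficient matching free of very justified envy. I first characterize $\kappa(\succ)$ by a forbidden pattern in the priorities, and give a single polynomial-time mechanism that attains it at every $\succ$ (Proposition~\ref{p:opt}).

The main finding is that the price of strategyproofness is exactly a factor of two. Sort the agents by the midpoint of their best and worst ranks, and use Top Trading Cycles (TTC) only among agents with equal midpoints. This mechanism is strategyproof and efficient, and never violates a priority by more than $2\kappa(\succ)$ ranks (Proposition~\ref{p:upper}). Conversely, for every $k\ge2$ there are priorities with $\kappa(\succ)=k$ at which every strategyproof efficient mechanism sometimes violates a priority by at least $2k$ ranks (Proposition~\ref{p:lower}). The lower bound covers bossy and random mechanisms. It needs only $n=2k+2$ agents, so incentives alone can raise the threshold from $(n-2)/2$ to Hamdan's worst-case value.

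The standard efficient mechanisms have weaker guarantees. When $\kappa(\succ)=k\ge1$, the worst case for TTC is exactly $4k-1$ (Proposition~\ref{p:ttc}). Efficiency Adjusted Deferred Acceptance (EADA) can violate a priority by $n-2$ ranks when $\kappa(\succ)=1$. \citet{hamdan} closes by asking whether TTC minimizes very justified envy among strategyproof efficient mechanisms, and whether EADA does so among efficient ones. Both answers are negative for every threshold from $1$ to $n-3$ (Proposition~\ref{p:min}).

Finally, the optimal guarantee is hard to compute, even though the optimal mechanism is easy to run. It is NP-hard to distinguish priorities with $\kappa(\succ)=n-2$ from priorities with $\kappa(\succ)\le(\frac12+\varepsilon)n$ (Proposition~\ref{p:np}). Proposition~\ref{p:upper} estimates $\kappa(\succ)$ within a factor of two, so this bound is also tight.

\paragraph{Related Literature.} To my knowledge, Hamdan's $n-2$ is the only earlier bound on positive values of $\kappa(\succ)$. The case $\kappa(\succ)=0$ is settled by \citet{ergin}. With unit capacities, it holds exactly when no agent's rank varies by more than one across objects. Proposition~\ref{p:upper} extends this to a quantitative statement. The parameter it uses is essentially the range of a profile of rankings, as in \citet{bgr}.

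The closest work is \citet{han}, who characterizes the \emph{weak} priority orders that always admit a stable and efficient matching, and those that admit a stable, efficient and (group) strategyproof rule. His characterizations do not cover the present setting, because ignoring small differences in priority does not produce a weak order \citep[see][]{ko}. Several ideas below nevertheless come from that literature. The smallest of my forbidden patterns is Han's three-agent priority reversal, which also drives Hamdan's impossibility result. Serving agents in tiers appears in \citet{han}, and the resulting mechanisms are hierarchical exchange rules \citep{papai}. Proposition~\ref{p:lower} is built on priorities in which each object singles out one low agent, a structure studied by \citet{han} and \citet{ew}. I claim no novelty for the qualitative point that incentives can bind in that structure. The contribution is the exact loss, measured in ranks. The mechanism of Proposition~\ref{p:opt} repeatedly removes a group of agents who can safely take their first choices, in the spirit of the top fair sets of \citet{rtz}.

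For ordinary justified envy, TTC is minimal among strategyproof efficient mechanisms in one-to-one markets \citep{acprt,de}, and EADA is minimal among efficient mechanisms \citep{ks}. \citet{hamdansd} chooses a serial order from the priorities so as to reduce justified envy. These papers concern which violations occur, or how many, whereas the results here concern their size.

\paragraph{Outline.} Section~\ref{s:model} sets up the model and defines the mechanisms. Section~\ref{s:results} states and proves the results. Section~\ref{s:concl} discusses what remains open.

\section{Model}\label{s:model}

There is a set $I$ of $n\ge3$ agents and a set $S=\{s_1,\dots,s_n\}$ of objects, each with one seat. Agent $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unassigned. I write $P_i$ as the list of objects she prefers to $\emptyset$, best first. These are her \emph{acceptable} objects, and the list may be empty. Object $s$ has a strict priority ranking $\succ_s$ of $I$, also written best first. A capital letter inside a ranking stands for a list of agents in a fixed order. As in \citet{hamdan}, $\rk_s(i)$ runs from $n$ for the top agent to $1$ for the bottom agent. The \emph{advantage} of $i$ over $j$ at $s$ is
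\[
\Delta_s(i,j)=\rk_s(i)-\rk_s(j).
\]

A matching $\mu:I\to S\cup\{\emptyset\}$ gives each object to at most one agent. Agent $i$ \emph{envies} $j$ if $\mu(j)$ is an object and $\mu(j)\,P_i\,\mu(i)$. A matching is \emph{efficient} if no other matching makes some agent better off and none worse off. I use three consequences of efficiency throughout: nobody holds an unacceptable object, nobody prefers a vacant object to her assignment, and there is no cycle of envy.

The envy of $i$ toward $j$ is \emph{justified} if $\Delta_{\mu(j)}(i,j)>0$. It is \emph{very justified} at threshold $k\in\{0,\dots,n-1\}$ if $\Delta_{\mu(j)}(i,j)>k$.\footnote{Hamdan's definition also counts the desire for a vacant object, which cannot arise at an efficient matching.} The \emph{intensity} $v(\mu,P,\succ)$ is the smallest threshold at which $\mu$ has no very justified envy.

A mechanism $\varphi$ selects a matching $\varphi(P,\succ)$ for each problem $(P,\succ)$. It is efficient if it always selects an efficient matching, and \emph{strategyproof} if no agent ever gains by misreporting her preference. Define
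\[
\kappa_\varphi(\succ)=\max_P\, v\bigl(\varphi(P,\succ),P,\succ\bigr),
\qquad
\kappa(\succ)=\max_P\ \min_{\mu\text{ efficient at }P} v(\mu,P,\succ).
\]
Thus $\kappa(\succ)\le\kappa_\varphi(\succ)$ for every efficient $\varphi$. In this notation, the proof of Proposition~1 in \citet{hamdan} shows that $\max_\succ\kappa(\succ)=n-2$.

The first mechanism uses the following graph. Given a set of agents $C$, a map $f:C\to S$ and a threshold $k$, let $G_k(C,f)$ be the directed graph on $C$ with
\[
j\to i \quad\text{if and only if}\quad \Delta_{f(j)}(i,j)>k .
\]
In words, $j$ points to the agents who could object if she received $f(j)$. A \emph{sink component} is a strongly connected component with no arc leaving it. Every nonempty finite directed graph has one. The \emph{Closed Set} mechanism (CS) repeats the following round until no agents remain.

\begin{description}
\item[A round of CS:] Agents with no acceptable remaining object leave unassigned. Let $U$ be the set of remaining agents, and let $f(j)$ be the favorite remaining object of $j\in U$. Find the smallest $\ell\ge0$ for which $G_\ell(U,f)$ has a sink component on which $f$ is injective. Choose such a component by a fixed rule. Each of its members $j$ leaves with $f(j)$.
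\end{description}

Advantages are always computed in the original rankings. A suitable $\ell$ exists because $G_{n-1}(U,f)$ has no arcs. There are at most $n$ rounds and $n$ values of $\ell$, so CS runs in polynomial time.

The second mechanism is built from TTC, which is strategyproof \citep{papai,as}.

\begin{description}
\item[A round of TTC:] Agents with no acceptable remaining object leave unassigned. Each remaining agent points to her favorite remaining object, and each remaining object points to its highest-priority remaining agent. Every agent on a cycle leaves with the object she points to.
\end{description}

Given an ordered partition of $I$ into \emph{tiers}, \emph{tiered TTC} runs TTC on the first tier and all objects, then on the second tier and the leftover objects, and so on. If the tiers depend only on $\succ$, this is strategyproof, because no agent's report affects the objects available to her own tier. \emph{Midpoint TTC} (MTTC) is the case in which agents are grouped by the value of
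\[
\md(i)=\tfrac12\Bigl(\max_s\rk_s(i)+\min_s\rk_s(i)\Bigr),
\]
with larger values served first.

\begin{remark}\label{r:basic}
In CS and in tiered TTC, every agent leaves with her favorite option among $\emptyset$ and the remaining objects. The outcome is therefore that of a serial dictatorship, and is efficient. Moreover, if $i$ envies $j$, then $i$ is still present after the round in which $j$ is assigned.
\end{remark}

\begin{remark}\label{r:ttc}
Suppose that, under tiered TTC, agent $i$ has justified envy toward an agent $j$ of her own tier who holds $s$. Then there are a third agent $h$ in that tier and an object $t$ such that
\[
h\succ_s i\succ_s j,\qquad j\succ_t h,\qquad j\succ_t i .
\]
Indeed, in the cycle that assigns $s$ to $j$, let $h$ be the agent to whom $s$ points and let $t$ be the object that points to $j$. Agent $i$ is present in that round and, unlike $h$, does not leave. In particular, there is no justified envy within a tier of at most two agents.
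\end{remark}

\begin{example}\label{e:one}
Let $n=5$. Object $s_1$ has the ranking $i_1,i_2,i_3,i_4,i_5$, and every other object has the ranking $i_3,i_5,i_1,i_2,i_4$. Agent $i_1$ accepts only $s_2$, agents $i_2$ and $i_5$ accept only $s_1$, and the others accept nothing.

Under TTC, $i_1$ and $i_5$ trade, and $i_2$ envies $i_5$ with an advantage of three. Under MTTC, the tiers are $\{i_1,i_3\},\{i_2\},\{i_5\},\{i_4\}$. So $i_1$ receives $s_2$, $i_2$ receives $s_1$, and there is no justified envy. In the first round of CS, the graph for $\ell=0$ contains the cycle $i_1\to i_5\to i_2\to i_1$, on which $f$ is not injective. For $\ell=1$, both $\{i_1\}$ and $\{i_2\}$ are sink components, and either choice leads to the MTTC matching.
\end{example}

\section{Results}\label{s:results}

The first round of CS in Example~\ref{e:one} displays the only obstacle to a given threshold. Call $(C,f)$ a \emph{$k$-knot} if $G_k(C,f)$ is strongly connected and $f$ is not injective. Whether a $k$-knot exists depends only on the priorities.

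\begin{proposition}[\textbf{Optimal threshold}]\label{p:opt}
For every priority profile, $\kappa(\succ)$ is the smallest $k$ for which there is no $k$-knot, and $\kappa_{\mathrm{CS}}(\succ)=\kappa(\succ)$.
\end{proposition}

\begin{proof}
Since CS is efficient, it is enough to show that $\kappa_{\mathrm{CS}}(\succ)\le k$ if there is no $k$-knot, and that $\kappa(\succ)>k$ if there is one.

Suppose there is no $k$-knot. In each round of CS, $f$ is injective on every sink component of $G_k(U,f)$, so the round uses some $\ell\le k$. Let $j$ be assigned in this round and let $i$ envy $j$. By Remark~\ref{r:basic}, $i$ belongs to $U$ but not to the chosen component. Hence $G_\ell(U,f)$ has no arc $j\to i$, which means that $\Delta_{f(j)}(i,j)\le\ell\le k$.

Now let $(C,f)$ be a $k$-knot. Choose distinct $b,b'\in C$ with $f(b)=f(b')=t$, labeled so that $b\succ_t b'$. For $i\in C\setminus\{b\}$, let $p(i)$ be the predecessor of $i$ on a shortest path from $b$ to $i$. Let $p(b)$ be any agent with an arc to $b$. Then $p(i)\to i$ is an arc for every $i\in C$, and iterating $p$ from any agent eventually reaches $b$. In particular, iterating from $p(b)$ returns to $b$, so some iterate $c=p^r(b)$ satisfies $p(c)=b$. Let
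\[
K=\{b',\,p(b'),\,p^2(b'),\,\dots\}.
\]
This set is closed under $p$ and contains $b$ and $c$.

Let each $i\in K$ rank $f(i)$ first and $f(p(i))$ second, omitting the second entry if the two coincide, and accept nothing else. Agents outside $K$ accept nothing. Suppose that $\mu$ is efficient and has no very justified envy at threshold $k$. Call $i\in K$ \emph{satisfied} if $\mu(i)=f(i)$. The following holds for each $i\in K$.
\begin{itemize}
\item[$(\ast)$] If the object $s=f(p(i))$ is held by $p(i)$, or by an agent below $p(i)$ in $\succ_s$, then $i$ is satisfied.
\end{itemize}
Indeed, the advantage of $i$ over the holder exceeds $k$, so $i$ is not the holder and does not envy her. Thus $i$ holds something she prefers to $s$, which can only be $f(i)$.

Some agent in $K$ is satisfied. Otherwise the first choice of each agent in $K$ would be held by another agent in $K$, giving a cycle of envy. By $(\ast)$, $i$ is satisfied whenever $p(i)$ is. Every member of $K$ is an iterate of $b'$, so $b'$ is satisfied and holds $t$. Since $p(c)=b\succ_t b'$, it follows from $(\ast)$ that $c$ is satisfied. Since $c$ is an iterate of $b$, agent $b$ is satisfied too. Then $b$ and $b'$ both hold $t$, a contradiction.
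\end{proof}

The next result bounds $\kappa(\succ)$ by a quantity that can be read directly from the rankings. The \emph{spread} of $\succ$ is
\[
D(\succ)=\max_{i\in I}\ \max_{s,t\in S}\ \bigl(\rk_t(i)-\rk_s(i)\bigr).
\]

\begin{proposition}[\textbf{A strategyproof guarantee}]\label{p:upper}
MTTC is strategyproof and efficient. For every priority profile, writing $D=D(\succ)$,
\[
\lfloor D/2\rfloor\ \le\ \kappa(\succ)\ \le\ \kappa_{\mathrm{MTTC}}(\succ)\ \le\ \max\{D-1,0\}\ \le\ 2\kappa(\succ).
\]
\end{proposition}

\begin{proof}
Strategyproofness and efficiency were shown in Section~\ref{s:model}, and efficiency gives the second inequality. The fourth follows from the first.

For the first inequality, assume $D\ge2$ and take $j,s,t$ with $\rk_t(j)-\rk_s(j)=D$. For an integer $1\le c\le D$, let
\[
A=\{i:\Delta_s(i,j)\ge c\},\qquad B=\{i:\Delta_t(j,i)\ge c\},
\]
and let $z$ be the number of agents other than $j$ who belong to neither set. We have $|A|=n-\rk_s(j)-c+1$, $|B|=\rk_t(j)-c$ and $|A\cup B|=n-1-z$. Hence $|A\cap B|=D-2c+2+z$. If $A\cap B$ contains two agents $i$ and $i'$, then $f(j)=s$ and $f(i)=f(i')=t$ define a $(c-1)$-knot on $\{i,i',j\}$. By Proposition~\ref{p:opt},
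\begin{equation}\label{eq:count}
D+z\ge2c\quad\Longrightarrow\quad\kappa(\succ)\ge c .
\end{equation}
Taking $c=\lfloor D/2\rfloor$ gives the first inequality.

For the third, note that every rank of an agent lies within $D/2$ of her midpoint. Therefore $\Delta_s(i,j)\le D+\md(i)-\md(j)$ for all $i,j,s$. Suppose that $i$ has justified envy toward $j$, who holds $s$. By Remark~\ref{r:basic}, $i$ is in the tier of $j$ or a later one. If she is in a later tier, then $\md(i)<\md(j)$ and so $\Delta_s(i,j)<D$. If she is in the same tier, Remark~\ref{r:ttc} gives an agent $h$ of that tier with $\Delta_s(i,j)<\Delta_s(h,j)\le D$.
\end{proof}

Proposition~\ref{p:upper} recovers Ergin's criterion for unit capacities, since it shows that $\kappa(\succ)=0$ exactly when $D\le1$. It also recovers Hamdan's upper bound, since $D\le n-1$.

The main lower bound shows that no strategyproof efficient mechanism improves on the factor two, even if it uses lotteries. A \emph{random mechanism} selects a lottery over matchings. It is efficient if every matching in the support is efficient. It is strategyproof if, for every $o\in S\cup\{\emptyset\}$, no agent can misreport so as to raise her probability of an assignment at least as good as $o$. For a random mechanism, the maximum defining $\kappa_\varphi(\succ)$ also ranges over the support.

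\begin{proposition}[\textbf{Price of strategyproofness}]\label{p:lower}
For all $k\ge2$ and $n\ge2k+2$, there is a priority profile with $\kappa(\succ)=k$ such that $\kappa_\varphi(\succ)\ge2k$ for every strategyproof and efficient mechanism $\varphi$, deterministic or random.
\end{proposition}

\begin{proof}
Take four \emph{special} agents $1,2,3,4$, and lists $X$, $Y$ and $Z$ of $k-2$, $k$ and $n-2k-2$ further agents. Let
\[
\begin{array}{ll}
\succ_{s_1}:\ 2,\,3,\,4,\,X,\,Y,\,1,\,Z \qquad & \succ_{s_2}:\ 1,\,4,\,3,\,X,\,Y,\,2,\,Z\\[2pt]
\succ_{s_3}:\ 1,\,4,\,2,\,X,\,Y,\,3,\,Z \qquad & \succ_{s_4}:\ 2,\,3,\,1,\,X,\,Y,\,4,\,Z
\end{array}
\]
and give every other object the ranking $\succ_{s_1}$. At each object, call the special agent who follows $Y$ its \emph{low agent}.

\medskip\noindent\emph{Step 1: $\kappa(\succ)=k$.} The spread is $2k+1$, so $\kappa(\succ)\ge k$ by Proposition~\ref{p:upper}. For the reverse inequality, fix any preferences and let agents take their favorite remaining options in the following order. The agents of $X$ go first, one at a time. Next, as long as some remaining special agent accepts no remaining object or is not the low agent of her favorite, she goes. Each special agent left after this is the low agent of her favorite. These favorites are therefore distinct, and the agents take them simultaneously. The agents of $Y$ and then $Z$ go last, one at a time.

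The outcome is efficient, and agents envy only those who went strictly earlier. A holder who is in $X$, or who is special but not low, is among the top $k+1$ agents at her object. Nobody has an advantage above $k$ over her. A low agent can be envied only by agents of $Y$ and $Z$, whose advantage over her is at most $k$. Agents of $Y$ and $Z$ are envied only by agents of lower priority. So the intensity is at most $k$.

\medskip
Now suppose that $\varphi$ is strategyproof and efficient, with $\kappa_\varphi(\succ)<2k$. The top two agents at each object have an advantage of at least $2k$ over its low agent. Hence every matching selected by $\varphi$ obeys the following rule.
\begin{itemize}
\item[(R)] If $i\in\{1,4\}$ holds $s_i$, then neither $2$ nor $3$ envies her. If $i\in\{2,3\}$ holds $s_i$, then neither $1$ nor $4$ envies her.
\end{itemize}
Let all non-special agents accept nothing, and consider the profiles below. Here $\alpha$ is either of the lists $(s_1,s_2)$ and $(s_1,s_2,s_3)$, and $\beta$ is either of the lists $(s_2)$ and $(s_2,s_3)$.
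\[
\begin{array}{c|llll}
 & P_1 & P_2 & P_3 & P_4\\ \hline
P^1 & \alpha & s_2,s_1,s_4\quad & s_1,s_4\quad & s_4,s_2\\
P^2 & \alpha & s_2,s_1,s_4 & s_1,s_4 & \beta\\
P^3 & \alpha & s_1 & s_1,s_4 & \beta\\
P^4 & \alpha & s_1 & s_1 & \beta\\ \hline
P^5 & s_1,s_2,s_3\quad & s_1 & s_3,s_1 & s_2\\
P^6 & s_1,s_2 & s_1 & s_3,s_1 & s_2\\
P^7 & s_1,s_2 & s_1 & s_3,s_1 & s_2,s_3
\end{array}
\]
Each claim about a profile applies to every matching selected there with positive probability. At all of these profiles, agent $2$ or agent $3$ ranks $s_1$ first, so by (R) agent $1$ never holds $s_1$.

\medskip\noindent\emph{Step 2: for all $\alpha$ and $\beta$, agent $3$ holds $s_1$ at $P^4$.}

At $P^1$, agent $2$ does not hold $s_2$, since $1$ would envy her. Object $s_1$ is not vacant, so it goes to $2$ or $3$. The other of these two would envy any other holder of $s_4$. By (R), agent $4$ does not hold $s_4$, and so $2$ and $3$ hold $s_1$ and $s_4$ in some order. Suppose $4$ held $s_2$. Then $2$ would envy $4$, and $4$ would envy the holder of $s_4$. That holder is either $2$, or else $3$, who then envies $2$. Both cases give a cycle of envy. So $4$ is unassigned at $P^1$.

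At $P^2$, agent $4$ does not hold $s_2$, or she would gain at $P^1$ by reporting $\beta$. By (R), neither does $2$, because $4$ ranks $s_2$ first. So $1$ holds $s_2$. Then $2$ does not hold $s_1$, since $1$ and $2$ would envy each other. Thus $2$ holds neither $s_2$ nor $s_1$.

At $P^3$, agent $2$ does not hold $s_1$, or she would gain at $P^2$ by reporting $(s_1)$. So $3$ holds $s_1$. At $P^4$, agent $3$ can therefore secure $s_1$ by reporting $(s_1,s_4)$, and strategyproofness gives her $s_1$.

\medskip\noindent\emph{Step 3: a contradiction.} At $P^5$, $P^6$ and $P^7$, agent $3$ can secure $s_1$ by reporting $(s_1)$, by Step 2. So she holds $s_3$ or $s_1$ at each of them.

At $P^5$, if $3$ held $s_1$, then $s_3$ could not be vacant. It would go to $1$, and the two would envy each other. So $3$ holds $s_3$. By (R), agent $1$ does not envy her, so $1$ holds $s_2$.

At $P^6$, agent $1$ can secure $s_2$ by reporting as in $P^5$. Since she cannot hold $s_1$, she holds $s_2$. In particular, $4$ does not.

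At $P^7$, agent $4$ does not hold $s_2$, or she would gain at $P^6$ by reporting $(s_2,s_3)$. So $s_2$ goes to $1$. By (R), agent $3$ does not hold $s_3$, since $4$ would envy her. Hence $3$ holds $s_1$ and $4$ holds $s_3$. Now $1$ envies $3$, $3$ envies $4$, and $4$ envies $1$, contradicting efficiency.
\end{proof}

MTTC lets agents trade only with others of the same midpoint. The next result shows that removing this restriction can nearly double the loss again.

\begin{proposition}[\textbf{Top Trading Cycles}]\label{p:ttc}
If $\kappa(\succ)=k\ge1$, then $\kappa_{\mathrm{TTC}}(\succ)\le4k-1$. For all $k\ge1$ and $n\ge4k+1$, equality holds at some priority profile with $\kappa(\succ)=k$.
\end{proposition}

\begin{proof}
Suppose that $i$ has justified envy toward $j$, who holds $s$ under TTC. Apply Remark~\ref{r:ttc} with a single tier to obtain $h$ and $t$. By Proposition~\ref{p:upper}, $D=D(\succ)\le2k+1$. Hence
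\begin{align*}
\Delta_s(i,j)&=\bigl[\rk_s(h)-\rk_t(h)\bigr]+\bigl[\rk_t(j)-\rk_s(j)\bigr]-\Delta_s(h,i)-\Delta_t(j,h)\\
&\le 2D-2\le4k .
\end{align*}
Suppose that $\Delta_s(i,j)=4k$. Then $\rk_s(h)-\rk_t(h)=D=2k+1$ and $\Delta_s(h,i)=\Delta_t(j,h)=1$. As $h$ directly follows $j$ at $t$ and $j\succ_t i$, we get $h\succ_t i$. Apply \eqref{eq:count} to agent $h$, with the roles of $s$ and $t$ exchanged and with $c=k+1$. Agent $i$ belongs to neither of the two sets, because $\Delta_t(i,h)<0$ and $\Delta_s(h,i)=1<c$. So $z\ge1$ and $\kappa(\succ)\ge k+1$, a contradiction.

For tightness, take agents $h,i,j$, lists $X=(x_1,\dots,x_{2k-1})$ and $Y=(y_1,\dots,y_{2k-1})$, and a list $Z$ of the remaining agents. Let
\[
\succ_{s_1}:\ h,\,i,\,X,\,Y,\,j,\,Z\qquad\qquad \succ_{s}:\ X,\,j,\,h,\,i,\,Y,\,Z\quad(s\ne s_1).
\]
Let $h$ accept only $s_2$, let $i$ and $j$ accept only $s_1$, and let all others accept nothing. Under TTC, $h$ and $j$ trade, and $i$ envies $j$ with an advantage of $4k-1$.

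The spread is $2k+1$, so $\kappa(\succ)\ge k$. To show that $\kappa(\succ)\le k$, I give tiers of size at most two such that no agent has an advantage above $k$ over an agent of an earlier tier. By Remarks~\ref{r:basic} and~\ref{r:ttc}, tiered TTC then has intensity at most $k$.

For $k=1$, use $\{h,x_1\},\{i,j\},\{y_1\}$, followed by the agents of $Z$ one at a time. An agent of a later tier is ahead in only three cases, each by one rank: $i$ over $x_1$ and $y_1$ over $j$ at $s_1$, and $j$ over $h$ elsewhere.

For $k\ge2$, start with singleton tiers in the order $X,Y,Z$. Add $h$ to the tier of $x_k$, $i$ to the tier of $x_{k+1}$, and $j$ to the tier of $y_{k-1}$. An agent of a later tier is ahead only in the following cases.
\begin{center}
\begin{tabular}{lll}
Object & Pair & Advantage\\ \hline
$s_1$ & $h$ over $x_p$, $p\le k-1$ & $p+1$\\
$s_1$ & $i$ over $x_p$, $p\le k$ & $p$\\
$s_1$ & $y_p$ over $j$, $p\ge k$ & $2k-p$\\
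others & $x_p$ over $h$, $p\ge k+1$ & $2k+1-p$\\
others & $x_p$ over $i$, $p\ge k+2$ & $2k+2-p$\\
others & $j$ over $h$ and $i$ & $1$ and $2$\\
others & $j$ over $y_p$, $p\le k-2$ & $p+2$
\end{tabular}
\end{center}
Every entry in the last column is at most $k$.
\end{proof}

I now turn to the two questions posed by \citet{hamdan}. Fix a threshold $k$. Say that $\psi$ has \emph{strictly less very justified envy} than $\varphi$ if, at every problem, each agent--object pair with very justified envy under $\psi$ also has it under $\varphi$, and this inclusion is strict at some problem. This is the comparison of \citet{acprt}, applied at threshold $k$. The only facts needed about EADA are that it is efficient and that every agent weakly prefers it to agent-proposing Deferred Acceptance (DA), when all agents consent \citep{kesten}.

\begin{proposition}[\textbf{Failure of minimality}]\label{p:min}
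Let $1\le k\le n-3$.
\begin{enumerate}
\item[(i)] Some strategyproof efficient mechanism has strictly less very justified envy than TTC at threshold $k$.
\item[(ii)] There is a priority profile with $\kappa(\succ)=1$ such that $\kappa_\varphi(\succ)\ge n-2$ for every efficient mechanism $\varphi$ that all agents weakly prefer to DA. Consequently, some efficient mechanism has strictly less very justified envy than EADA at threshold $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take agents $h,i,j$, a list $Y$ of $k$ agents, and a list $Z$ of the rest. Let
\[
\succ_{s_1}:\ h,\,i,\,Y,\,j,\,Z\qquad\qquad \succ_{s}:\ j,\,i,\,h,\,Y,\,Z\quad(s\ne s_1).
\]
If $h$ accepts only $s_2$, $i$ and $j$ accept only $s_1$, and the others accept nothing, then under TTC agent $i$ envies $j$ with an advantage of $k+1$. Now consider the tiers $\{i\},\{h,j\}$, followed by the agents of $Y$ and $Z$ one at a time. An agent of a later tier is ahead only when $h$ or $j$ is ahead of $i$, by one rank, or when an agent of $Y$ is ahead of $j$, by at most $k$ ranks. So this tiered TTC never has very justified envy at $\succ$. Let $\psi$ use it at $\succ$ and use TTC at all other priority profiles. Since agents do not report priorities, $\psi$ is strategyproof and efficient.

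(ii) Call the agents $x,i_1,\dots,i_{n-1}$. Objects $s_1$ and $s_n$ have the base ranking $i_1,x,i_2,\dots,i_{n-1}$. Object $s_2$ has the ranking $x,i_2,i_1,i_3,\dots,i_{n-1}$. For $3\le p\le n-1$, object $s_p$ has the base ranking with $i_{p-1}$ and $i_p$ exchanged. The spread is $2$, so $\kappa(\succ)=\kappa_{\mathrm{MTTC}}(\succ)=1$ by Proposition~\ref{p:upper}. Consider the preferences
\[
P_x:\ s_1\qquad P_{i_p}:\ s_{p+1},\,s_p\quad(1\le p\le n-2)\qquad P_{i_{n-1}}:\ s_1,\,s_{n-1}.
\]
Under DA, $s_1$ first rejects $i_{n-1}$ in favor of $x$. Then $i_p$ displaces $i_{p-1}$ at $s_p$ for $p=n-1,\dots,2$ in turn, and finally $i_1$ displaces $x$ at $s_1$. So each $i_p$ receives her second choice $s_p$, and $x$ is unassigned.

In a matching that all agents weakly prefer, each $i_p$ holds one of her two acceptable objects. If one of them holds her first choice, then so must the next agent in the cyclic order $i_1,\dots,i_{n-1}$. The only Pareto improvement therefore gives every $i_p$ her first choice, and $\varphi$ must select it. There $x$ envies $i_{n-1}$ at $s_1$ with an advantage of $n-2>k$. For the last claim, use MTTC at $\succ$ and EADA at all other priority profiles.
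\end{proof}

In both parts, the better mechanism either agrees with the original or has no very justified envy at all. The conclusions thus also hold if mechanisms are compared by counting cases of very justified envy.

It remains to ask whether the planner can compute the threshold that CS guarantees. By Proposition~\ref{p:upper}, the number $\max\{D(\succ)-1,0\}$ always lies between $\kappa(\succ)$ and $2\kappa(\succ)$. The last result shows that this factor cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}[\textbf{Complexity}]\label{p:np}
For every fixed $\varepsilon\in(0,\frac14)$, it is NP-hard to distinguish priority profiles with $\kappa(\succ)=n-2$ from those with $\kappa(\succ)\le(\frac12+\varepsilon)n$. Hence approximating $\kappa(\succ)$ within any constant factor below two is NP-hard, and deciding whether $\kappa(\succ)\le k$, given $\succ$ and $k$, is coNP-complete.
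\end{proposition}

\begin{proof}
The following problem is NP-complete \citep{fhw}: given a loopless directed graph $H=(V,E)$ and distinct vertices $a,b,c,d$, decide whether $H$ has vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$. All paths below are directed and simple.

Given an instance, let the \emph{core} agents be the vertices of $H$ and one new agent $w$, and let $N=|V|+1$. Add lists $X$ and $Y$ of $L=\max\{|E|,\lceil N/\varepsilon\rceil\}$ agents each, so that $n=2L+N$. Each object has a set of \emph{high} core agents and a set of \emph{low} core agents.
\begin{center}
\begin{tabular}{lll}
Object & Low & High\\ \hline
one for each arc $(u,u')\in E$ & $\{u\}$ & $\{u'\}$\\
$s^*$ & $\{b\}$ & $\{c,w\}$\\
$t^*$ & $\{d,w\}$ & $\{a\}$\\
$n-|E|-2$ further objects & none & none
\end{tabular}
\end{center}
An object ranks its high agents first, then $X$, then the core agents who are neither high nor low, then $Y$, and its low agents last. The order within each group is arbitrary. For fixed $\varepsilon$, the construction takes polynomial time.

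Since $L\ge3$, we have $L+N\le n-3$. Fix any $k$ with $L+N\le k\le n-3$. If $\Delta_s(i,j)>k$, then $j$ is not among the top $L+N$ agents at $s$, and $i$ is not among the bottom $L+N$. So $j$ is low or in $Y$, and $i$ is high or in $X$. Every member of a $k$-knot has both an incoming and an outgoing arc, so a $k$-knot contains only core agents. No object has more than three high and low agents in total, so a high agent has an advantage of at least $n-2>k$ over a low agent. Thus, among core agents, $j\to i$ is an arc exactly when $j$ is low and $i$ is high at $f(j)$. I claim that a $k$-knot exists if and only if the two disjoint paths exist.

Suppose the paths exist. Let $C$ consist of their vertices and $w$. Set $f(b)=s^*$ and $f(d)=f(w)=t^*$, and send every other member of $C$ to the object of the arc that leaves it along its path. Then $G_k(C,f)$ consists of the two paths and the arcs $b\to c$, $b\to w$, $d\to a$ and $w\to a$. It is strongly connected, so $(C,f)$ is a $k$-knot.

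Conversely, let $(C,f)$ be a $k$-knot. Each $u\in C$ is low at $f(u)$. Only $t^*$ has two low agents, so $d,w\in C$ and $f(d)=f(w)=t^*$. Their only possible outgoing arcs lead to $a$, so $a\in C$. Agent $w$ has an incoming arc and is high only at $s^*$, so $b\in C$ and $f(b)=s^*$. Every member of $C$ other than $b$ has exactly one outgoing arc, and this is an arc of $H$ unless the member is $d$ or $w$.

Let $Q$ be a path from $a$ to $b$ in $G_k(C,f)$. It avoids $d$ and $w$, whose arcs return to $a$, so it is a path of $H$. Let $Q'$ be a path from $b$ to $d$ in $G_k(C,f)$. If $Q'$ met $Q$ at a vertex other than $b$, it would have to follow $Q$ back to $b$ before reaching $d$, which is impossible. In particular $Q'$ avoids $a$, and hence also $w$. Its second vertex is therefore $c$. Deleting $b$ from $Q'$ leaves a path of $H$ from $c$ to $d$ that is disjoint from $Q$. This proves the claim.

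If the paths exist, there is an $(n-3)$-knot, and $\kappa(\succ)=n-2$ by Propositions~\ref{p:opt} and~\ref{p:upper}. If they do not, there is no $(L+N)$-knot, and
\[
\kappa(\succ)\le L+N=\tfrac12(n+N)\le\bigl(\tfrac12+\varepsilon\bigr)n .
\]
Since $n\ge1/\varepsilon$, the ratio between the two cases is at least $(1-2\varepsilon)/(\frac12+\varepsilon)$, which tends to two as $\varepsilon\to0$. Finally, a $k$-knot certifies that $\kappa(\succ)>k$ and can be checked in polynomial time, so the decision problem is in coNP.
\end{proof}

\section{Conclusion}\label{s:concl}

In one-to-one markets with known priorities, the threshold $n-2$ of \citet{hamdan} can be lowered to $\kappa(\succ)$ and no further. Strategyproofness costs a factor of two in the worst case. TTC can cost a factor approaching four, and the cost of insisting on an efficient improvement over DA is not bounded by any function of $\kappa(\succ)$.

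Three questions are not settled here. Proposition~\ref{p:lower} assumes $k\ge2$, which leaves open whether strategyproofness can be costly when $\kappa(\succ)=1$. The lower bounds use short preference lists, and the constants may differ if every object must be acceptable. Lastly, all results assume unit capacities. It would be useful to know whether strategyproofness still costs only a constant factor when objects have many seats.

\end{document}
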